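\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\GG}{\mathbf G}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Gibbs Conditioning and Second-Order Large Deviations for Threshold Models with Random Loadings on $o(n)$ Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study large losses in threshold models in which each of $n$ obligors has its own loadings on $k_n=o(n)$ factors. The loadings are sampled independently from a common law and then held fixed. Losses given default are i.i.d., atomless, and have all exponential moments. We prove a Gibbs conditioning principle in total variation that assumes neither convexity nor uniqueness of a dominating point. It holds for arbitrary laws of the loadings and the factors, at most loss levels that the factors alone cannot produce and whose probability is not superexponentially small. A single scenario, selected by the portfolio, accounts for the loss, and fixed blocks of obligors become independent with tilted, generally non-identical laws. The principle holds at every such level if nearly optimal scenarios have subexponential cost. It can fail when $k_n$ is any positive fraction of $n$. For a Gaussian model with isotropic Gaussian loadings, $k_n\to\infty$, and a market factor bounded below by a constant above the default threshold, we determine the logarithm of the exceedance probability at these levels up to $o(\sqrt{nk_n})$. The answer involves the ground state energy of a spherical spin glass. In an explicit range of levels we evaluate it, and show that the loadings then determine the set of defaulting obligors up to $o(n)$ errors.
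\end{abstract}

\section{Introduction}

In a threshold model a unit fails when a latent variable, built from common factors and individual noise, falls below a prescribed level. In credit risk the units are obligors \cite{Merton,Vasicek}, and one asks two questions. How likely is a large aggregate loss, and what does the portfolio look like when one occurs? We study both when the number of factors may grow with the portfolio and different obligors respond to the factors in different ways.

The model is
\begin{equation}\label{model}
Y_i=\ip{a_i}{Z}+b\epsilon_i,\qquad X_i=\mathbf 1_{\{Y_i\le v\}},\qquad L_n=\sum_{i=1}^nU_iX_i ,
\end{equation}
with factors $Z\in\R^{k_n}$, loadings $a_i\in\R^{k_n}$, and losses given default $U_i$. Deng, Vidyashankar and Collamore \cite{DVC} give sharp large deviations and a Gibbs conditioning principle for a diverging number of factors when $a_1=\dots=a_n$. The factors then act through one scalar, and a large loss pushes that scalar towards its lower endpoint. They close by observing that, with several types, dominating points must be located and several saddles may compete. Other analyses of this model treat finitely many types and a fixed number of factors \cite{DDD,GKS}, or levels approaching $\EE U$ from below \cite{CdSV}.

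With heterogeneous loadings the rate attached to a factor value is not convex, and its minimizers can form a continuum whose dimension grows with $n$. The classical Gibbs principle \cite{Csiszar,DZ} rests on a unique entropy minimizer. Without one, the general theory of low-complexity measures yields a mixture of product laws \cite{Austin}.

Our main result, Theorem \ref{gibbs}, shows that the competition has a single winner when the loadings are an i.i.d.\ sample, held fixed, and $k_n=o(n)$. Consider levels $x$ that the factors alone cannot produce and whose probability is not superexponentially small. For most such levels there is one scenario $Z^*$, depending on the portfolio, such that for each fixed $m$
\[
\mathcal L\big((U_i,X_i)_{i\le m}\,\big|\,L_n\ge nx,\ a_1,\dots,a_n\big)\ \approx\ \bigotimes_{i\le m}P^{\theta^*}_{q(a_i,Z^*)}
\]
in total variation. The $i$th factor on the right is the exponentially tilted law of obligor $i$ in that scenario. Nothing is assumed about the laws of the loadings, the factors or the noise. If nearly optimal scenarios have subexponential cost, the conclusion holds at every such level, including those where distinct saddles have equal rates. Theorem \ref{sharp} shows that the condition $k_n=o(n)$ cannot be weakened.

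We also compute the probability of the loss in a Gaussian model with isotropic loadings, $1\ll k_n\ll n$, and a market factor bounded below by a constant larger than $v$ (Theorem \ref{second}). In an explicit range of levels, with $\Lambda_U$ the cumulant generating function of $U$ and $\Lambda_U'(\theta)=2x$,
\[
\log\PP(L_n\ge nx\mid a_1,\dots,a_n)=-\frac n2\Lambda_U^*(2x)-C_x\,n^{2/3}k_n^{1/3}+\cE_*\Lambda_U(\theta)\sqrt{nk_n}+o_P(\sqrt{nk_n}).
\]
The constant $C_x$ is explicit, and $\cE_*=1.0906\ldots$ is a spin glass ground state energy. In this range the conditioned portfolio is frozen: apart from $o(n)$ errors, the defaulting obligors can be named in advance. Above a second explicit level the i.i.d.\ picture returns (Theorem \ref{freeze}).

The key step for the Gibbs principle is to exchange one obligor for an independent copy. This bounds the conditional fluctuations of the default probabilities, up to a common shift, by the uniform error of the empirical law of the loadings over half-spaces. The saddle point equation then removes the shift. The idea that quenched randomness destroys phase coexistence is that of Aizenman and Wehr \cite{AW}; see \cite{IK} for finite-type mean-field models. The exchange identity is a form of the relation between generalization error and posterior fluctuations for Gibbs posteriors \cite{Watanabe,Aminian}. It is also a discrete counterpart of the integration by parts used for Gaussian disorder \cite{Chatterjee}.

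The expansion uses the Lindeberg method, as in \cite{CH}, and the ground state formula of Chen and Sen \cite{CS}. The reduction of a heavily loaded perceptron to a spherical spin glass appears in the replica calculations of Gy\"orgyi and Reimann \cite{GR}. The perceptron free energy at a fixed ratio $n/k_n$ was recently identified \cite{OpenAI,CM}; we do not use that result. For sharp large deviations in other random environments, see \cite{BM,LR}.

Section \ref{main} states the results. Section \ref{prelim} lists the estimates used in the proofs, which occupy Section \ref{proofs}. Section \ref{concl} discusses what remains open. The preliminary estimates are proved in the two appendices.

\section{Main Results}\label{main}

\subsection{Model description and assumptions}

Write $k=k_n$. In \eqref{model} the vector $Z$ and the three i.i.d.\ families $\{a_i\}$, $\{\epsilon_i\}$, $\{U_i\}$ are independent, and $b>0$. We assume the following.
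\begin{itemize}
\item[(A1)] The $U_i$ are copies of a fixed atomless $U>0$, and $\lambda(\theta):=\EE e^{\theta U}<\infty$ for all $\theta$.
\item[(A2)] The $a_i$ have a common law $\pi_n$ on $\R^k$, and $k/n\to0$.
\end{itemize}
The law $\pi_n$, the law of $Z$ and the distribution function $F_\epsilon$ of $\epsilon_i$ are arbitrary and may depend on $n$. Randomly sampled thresholds and noise scales are included, by rescaling $Y_i$ and adjoining a constant factor.

Let $\mu_U=\EE U$, $\bar u=\operatorname{ess\,sup}U$ and $\Lambda_U=\log\lambda$, and let $\Lambda_U^*$ be the convex conjugate of $\Lambda_U$. We write $\PP_a$ for probability given the loadings, $\hat\pi_n$ for their empirical law, and $N_n=\sum_iX_i$. A \emph{scenario} is a point $z$ in the support of $Z$. In scenario $z$, an obligor with loadings $a$ defaults with probability
\[
q(a,z)=F_\epsilon\big((v-\ip az)/b\big).
\]
Let $\rho_z$ and $\hat\rho_z$ be the laws of $q(\cdot,z)$ under $\pi_n$ and $\hat\pi_n$.

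Fix a level $x>0$. For $\theta\ge0$, $q\in[0,1]$ and a law $\rho$ on $[0,1]$, define
\[
h_\theta(q)=\log\big(1+(\lambda(\theta)-1)q\big),\qquad \tau_\theta(q)=\lambda(\theta)\,q\,e^{-h_\theta(q)},
\]
\[
\Lambda(\theta;\rho)=\int h_\theta\,d\rho,\qquad J(\rho)=\sup_{\theta\ge0}\{\theta x-\Lambda(\theta;\rho)\}.
\]
Then $\Lambda'(\theta;\rho)=\Lambda_U'(\theta)\int\tau_\theta\,d\rho$. The root of $\Lambda'(\theta;\rho)=x$, when it exists, is denoted by $\theta(\rho)$. Put
\[
\bar p=\limsup_n\ \sup_z\int q(a,z)\,\pi_n(da),\qquad I_n=\inf_zJ(\rho_z).
\]
Thus $\bar p\mu_U$ is the largest mean loss that the factors can produce. We call $x$ \emph{admissible} if $x>\bar p\mu_U$ and, for some $K<\infty$, $\PP_a(L_n\ge nx)\ge e^{-Kn}$ with probability tending to one. The first requirement is automatic in the range $x>\mu_U$ of \cite{DVC}.

Some statements use a condition which says that nearly optimal scenarios have subexponential cost.
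\begin{itemize}
\item[(F)] The sequence $I_n$ is bounded, and $\log\PP(J(\rho_Z)\le I_n+\eta)=o(n)$ for every $\eta>0$.
\end{itemize}
Condition (F) places no restriction on the number of minimizers. By Proposition \ref{tilt}(1), it holds whenever $k$ and all the laws are fixed, $F_\epsilon$ is continuous and $I_n<\infty$.

The \emph{Gaussian model} is the special case
\begin{equation}\label{gauss}
Y_i=\cZ+\ip{a_i}{W}+b\epsilon_i,\qquad W\sim N(0,\mathrm{Id}_k),\quad \epsilon_i\sim N(0,1),\quad \sup_n\int|a|^2d\pi_n<\infty .
\end{equation}
Here $Z=(\cZ,W)$, and $\cZ$ is a market factor independent of $W$. The constants $v,b$ and the law of $\cZ$ are fixed, and $\kappa=\operatorname{ess\,inf}\cZ$ is finite. A constant $\cZ$ is allowed, and a Gaussian market factor can be included as a coordinate of $W$. Set $t=(\kappa-v)/b$ and $p=\Phi(-t)$, where $\Phi$ is the standard normal distribution function.

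\begin{prop}\label{first}
Assume (A1)--(A2) and $x>\bar p\mu_U$.
\begin{enumerate}
\item Under (F), $x$ is admissible and $n^{-1}\log\PP_a(L_n\ge nx)+I_n\to0$ in probability.
\item In the Gaussian model with $x<\bar u$, (F) holds if there are $w_n\in\R^k$ with $|w_n|^2=o(n)$ and $J(\rho_{(\kappa,w_n)})-I_n\to0$. Such $w_n$ exist if, for some $r_n$ with $r_n\sqrt n\to\infty$,
\begin{equation}\label{ND}
\sup_{|\omega|=1}\pi_n\big(|\ip a\omega|\le r_n\big)\to0 .
\end{equation}
\end{enumerate}
\end{prop}

We now go beyond the first order for \emph{isotropic} loadings, $\pi_n=N(0,\sigma^2k^{-1}\mathrm{Id}_k)$ with $\sigma>0$ fixed. They satisfy \eqref{ND} with $r_n=(nk)^{-1/4}$. If $v<\kappa$, then $\bar p\le1/2$ for these and all other symmetric loading laws.

For a bounded nondecreasing function $\psi$, let $\xi(r)=\Cov(\psi(G),\psi(G'))$, where $G,G'$ are standard normal with correlation $r$. Define
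\begin{equation}\label{energy}
\cE(\psi)=\frac12\inf_\chi\Big\{\xi'(0)\chi(0)+\int_0^1\Big(\xi''(r)\chi(r)+\frac1{\chi(r)}\Big)dr\Big\},
\end{equation}
the infimum being over positive, concave, nonincreasing functions on $[0,1)$. For $R\ge0$ let $\rho^R$ be the law of $\Phi(RG-t)$, and put
\[
J_R=J(\rho^R),\qquad \theta_R=\theta(\rho^R),\qquad \psi_R(y)=h_{\theta_R}(\Phi(Ry-t)).
\]

\begin{thm}\label{second}
Assume (A1)--(A2), and consider the Gaussian model with isotropic loadings, $k\to\infty$ and $v<\kappa$. Suppose that $\PP(\cZ\le\kappa+s)\ge s^C$ for some $C$ and all small $s>0$. Then for every $x\in(\mu_U/2,\bar u)$,
\begin{equation}\label{expansion}
\log\PP_a(L_n\ge nx)=\sup_{R\ge0:\ J_R\le J_0+1}\Big\{-nJ_R-\frac{b^2}{2\sigma^2}kR^2+\sqrt{nk}\,\cE(\psi_R)\Big\}+o_P(\sqrt{nk}).
\end{equation}
\end{thm}

The condition on $\cZ$ holds if $\cZ$ is constant or has a density bounded away from zero near $\kappa$, the two endpoint cases of \cite{DVC}. To evaluate the supremum, define $\theta_c>0$ and two levels by
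\[
\lambda(\theta_c)=\Big(\frac{1-p}p\Big)^2,\qquad x_-=\tfrac12\Lambda_U'(\theta_c),\qquad x_+=(1-p)\Lambda_U'(\theta_c).
\]
Since $p<1/2$, we have $\mu_U/2<x_-<x_+<\bar u$. Write
\[
S_\theta(y)=h_\theta(\Phi(y-t))+h_\theta(\Phi(-y-t)).
\]

\begin{prop}\label{explicit}
Assume the hypotheses of Theorem \ref{second}.
\begin{enumerate}
\item If $\mu_U/2<x<x_-$ and $\Lambda_U'(\theta)=2x$, then
\[
\log\PP_a(L_n\ge nx)=-\frac n2\Lambda_U^*(2x)-\frac32\Big(\frac{Ab}{\sigma}\Big)^{2/3}n^{2/3}k^{1/3}+\cE_*\Lambda_U(\theta)\sqrt{nk}+o_P(\sqrt{nk}),
\]
where
\[
A=\frac1{\sqrt{2\pi}}\int_0^\infty\big(\Lambda_U(\theta)-S_\theta(y)\big)dy>0,\qquad
\cE_*=\frac1{\sqrt{2\pi}}\Big(1+\frac{\pi}{2\sqrt2}+\frac{\log(1+\sqrt2)}{\sqrt2}\Big).
\]
\item If $x_+<x<\bar u$, then $\log\PP_a(L_n\ge nx)=-nJ(\delta_p)+o_P(\sqrt{nk})$.
\end{enumerate}
\end{prop}

\begin{rem}
For isotropic loadings with $k\to\infty$, any fixed group of asset values converges in law to a one-factor model with noise variance $b^2+\sigma^2$. The rate function of that model stays away from zero as $x\downarrow\mu_U/2$, whereas the true rate tends to zero. So $o(n)$ weak factors cannot be absorbed into the idiosyncratic noise, even at the exponential scale.
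\end{rem}

\subsection{Gibbs conditioning in total variation}

We return to the general model. Let $\QQ=\PP_a(\,\cdot\mid L_n\ge nx)$, with $\QQ=\PP_a$ if the event is null. Let $P^\theta_q$ be the following law of a pair $(U,X)$. The indicator $X$ is Bernoulli with mean $\tau_\theta(q)$. Given $X=1$, the loss $U$ has the tilted law $\lambda(\theta)^{-1}e^{\theta u}\PP(U\in du)$, and given $X=0$ it has its original law.

Given the loadings, draw one scenario $Z^*$ from the law of $Z$ under $\QQ$. Put $q_i^*=q(a_i,Z^*)$ and $\theta^*=\theta(\hat\rho_{Z^*})$, with $\theta^*=0$ if the root does not exist. Define
\[
D_{n,m}(x)=\Big\|\mathcal L_\QQ\big((U_i,X_i)_{i\le m}\big)-\bigotimes_{i\le m}P^{\theta^*}_{q_i^*}\Big\|_{\rm TV}
+\QQ\Big[\frac1n\sum_{i=1}^n|q(a_i,Z)-q_i^*|\Big].
\]
The second term measures how far the conditioned factors are from the single scenario $Z^*$, across the whole portfolio. Below, $\EE$ averages over the loadings and $Z^*$.

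\begin{thm}\label{gibbs}
Assume (A1)--(A2), and fix $m\ge2$.
\begin{enumerate}
\item At an admissible level $x$, $\EE D_{n,m}(x)\to0$ if and only if $\EE\Var_\QQ(N_n/n)\to0$.
\item If $x_1<x_2$ are admissible, then $\displaystyle\int_{x_1}^{x_2}\EE D_{n,m}(x)\,dx\to0$.
\item If $x>\bar p\mu_U$ and (F) holds at $x$, then $\EE D_{n,m}(x)\to0$.
\end{enumerate}
\end{thm}

Part (1) says that the default count is the only possible obstruction to asymptotic independence. Part (2) is the meaning of ``most levels''. By part (3), the principle holds at every $x\in(\bar p\mu_U,\bar u)$ in every Gaussian model satisfying \eqref{ND}.

For symmetric loadings the limit can be identified in two ranges. Here $k$ may be bounded, and the loadings need not be Gaussian.

\begin{thm}\label{freeze}
Assume (A1)--(A2), and consider the Gaussian model with $v<\kappa$. Suppose that $\pi_n$ is invariant under $a\mapsto-a$, and that $\pi_n(|a|\ge\sigma_0)\to1$ for some $\sigma_0>0$. Write $Z^*=(\cZ^*,W^*)$. The following limits hold in probability.
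\begin{enumerate}
\item If $\mu_U/2<x<x_-$, then $n^{-1}\log\PP_a(L_n\ge nx)\to-\frac12\Lambda_U^*(2x)$. The set $\mathcal D=\{i:\ip{a_i}{W^*}<0\}$ satisfies $|\mathcal D|/n\to1/2$ and
\[
\frac1n\sum_{i=1}^n\QQ\big(X_i\ne\mathbf 1_{\mathcal D}(i)\big)\to0 .
\]
\item If $x_+<x<\bar u$, then $n^{-1}\log\PP_a(L_n\ge nx)\to-J(\delta_p)$. For fixed $m$, the law of $(U_i,X_i)_{i\le m}$ under $\QQ$ converges in total variation to $(P^\theta_p)^{\otimes m}$, where $\theta=\theta(\delta_p)$.
\end{enumerate}
\end{thm}

\begin{rem}
In part (1) with isotropic loadings, all directions of $W$ have the same rate, and yet one default set is selected. The sampling of the loadings is essential. If exactly half of the obligors have loadings $a$ and half have $-a$, then $W$ and $-W$ are equally likely under $\QQ$.
\end{rem}

\begin{rem}
The limiting default probability in part (2) is $\tau_\theta(p)$. Theorem 2.4(3) of \cite{DVC} has the untilted value in the corresponding place. The tilt is forced by the constraint $\tau_\theta(p)\Lambda_U'(\theta)=x$.
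\end{rem}

The last result shows that the restriction on the number of factors is optimal.

\begin{thm}\label{sharp}
Assume (A1) and $\bar u=\infty$. Let $\delta\in(0,1)$ and $\mu_U<x_1<x_2$. There is a model \eqref{model} with i.i.d.\ loadings and $k=\lfloor\delta n\rfloor$ in which every $x\in[x_1,x_2]$ is admissible and
\[
\liminf_n\ \inf_{x\in[x_1,x_2]}\EE\big|\Cov_\QQ(X_1,X_2)\big|>0 .
\]
\end{thm}

\section{Preliminary results}\label{prelim}

We use $c$ and $C$ for positive constants that do not depend on $n$. The first proposition controls the tilt in a given scenario. Assumption (A1) is in force throughout.

\begin{prop}\label{tilt}
Fix $K<\infty$ and $0<p_1<x/\mu_U$. There are $0<\theta_-<\theta_+<\infty$ and $c,C$ such that the following hold for every law $\rho$ on $[0,1]$.
\begin{enumerate}
\item $J(\rho)\wedge K=K\wedge\max_{0\le\theta\le\theta_+}\{\theta x-\Lambda(\theta;\rho)\}$. In particular, $J\wedge K$ is Lipschitz for the $L^1$-Wasserstein distance.
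\item If $J(\rho)\le K$ and $\rho$ has mean at most $p_1$, then $\theta(\rho)\in[\theta_-,\theta_+]$, and $\Lambda''(\cdot\,;\rho)\ge c$ on $[0,\theta_+]$.
\item Let the $X_i$ be independent Bernoulli variables whose means have empirical law $\rho$. Then $\PP(L_n\ge nx)\le e^{-nJ(\rho)}$. Under the hypotheses of (2), for large $n$,
\[
\PP(L_n\ge nx)\ge e^{-nJ(\rho)-C\sqrt n},\qquad
\PP\Big(\Big|\frac{N_n}n-\frac x{\Lambda_U'(\theta(\rho))}\Big|>\eta\ \Big|\ L_n\ge nx\Big)\le2e^{C\sqrt n-2n\eta^2}.
\]
\end{enumerate}
The constants can be chosen uniformly for $x$ in a compact subset of $(p_1\mu_U,\infty)$.
\end{prop}

Given the defaults, the probability of a large loss depends only on their number. Let $T_j=U_1+\dots+U_j$ and $w(j)=\PP(T_j\ge nx)$. For $x/\bar u<\nu<x/\mu_U$, define $\vartheta(\nu)$ by $\Lambda_U'(\vartheta(\nu))=x/\nu$, and put $\ell_x(\nu)=\nu\Lambda_U^*(x/\nu)$. Then
\begin{equation}\label{ell}
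\partial_\nu\ell_x(\nu)=-\Lambda_U(\vartheta(\nu)),\qquad\partial_x\ell_x(\nu)=\vartheta(\nu).
\end{equation}

\begin{prop}\label{weights}
Uniformly for $\theta=\vartheta(j/n)$ in a compact subset of $(0,\infty)$, as $n\to\infty$,
\[
w(j)\sim\frac{e^{-n\ell_x(j/n)}}{\theta\sqrt{2\pi j\Lambda_U''(\theta)}},\qquad
\frac{w(j+1)}{w(j)}\sim\lambda(\theta),\qquad
\frac{\PP(T_j\ge nx-y)}{w(j)}\sim e^{\theta y}.
\]
The last relation is uniform for bounded $y\ge0$, and the last ratio is at most $Ce^{\theta y}$ for all $y\ge0$.
\end{prop}

The number of factors enters through the following known bounds. Let $\Delta_n=\sup_H|(\hat\pi_n-\pi_n)(H)|$, where $H$ runs over open and closed half-spaces. Let $\Delta_n(\eta)$ be the supremum of $|(\hat\pi_n-\pi_n)(\mathbf 1_H-\mathbf 1_{H'})|$ over pairs with $\pi_n(H\triangle H')\le\eta$, where $0<\eta<1$. Half-spaces have Vapnik--Chervonenkis dimension $k+1$. Hence, by \cite[Chapter 2]{vdVW} and \cite[Corollary 5.1]{CCK}, with an absolute constant $C$,
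\begin{equation}\label{VC}
\EE\Delta_n\le C\sqrt{\frac kn},\qquad
\EE\Delta_n(\eta)\le C\Big(\sqrt{\frac kn\,\eta\log\frac e\eta}+\frac kn\log\frac e\eta\Big).
\end{equation}
Integrating over level sets shows that, for every $z$ and every $f:\R\to\R$ of total variation at most $B$,
\begin{equation}\label{ridge}
\big|(\hat\pi_n-\pi_n)f(\ip\cdot z)\big|\le B\Delta_n .
\end{equation}

The next inequality locates the transition in the symmetric Gaussian model. Note that $S_\theta$ is even and continuous, with limit $\Lambda_U(\theta)$ at infinity.

\begin{prop}\label{twopoint}
Let $t>0$. If $0<\theta<\theta_c$, then $S_\theta(y)<\Lambda_U(\theta)$ for all $y$. If $\theta>\theta_c$, then $S_\theta(0)>\Lambda_U(\theta)$ and $S_\theta(y)<S_\theta(0)$ for all $y\ne0$.
\end{prop}

Finally, let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\R^k$. Let $\mathcal M_B$ be the set of nondecreasing functions from $\R$ to $[0,B]$, and put
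\[
M_n(\psi)=\sup_{|\omega|=1}\frac1{\sqrt{nk}}\sum_{i=1}^n\big(\psi(\ip{g_i}\omega)-\EE\psi(G)\big).
\]

\begin{prop}\label{ground}
If $k\to\infty$ and $k/n\to0$, then $\sup_{\psi\in\mathcal M_B}|M_n(\psi)-\cE(\psi)|\to0$ in probability. The functional $\cE$ is bounded on $\mathcal M_B$ and continuous for the Gaussian $L^1$ norm. Moreover, $\cE(B\mathbf 1_{(0,\infty)})=B\cE_*$.
\end{prop}

\section{Proofs}\label{proofs}

Let $\mathbb Q$ be the law obtained by first sampling the loadings and then drawing independent samples from $\QQ$. Limits of conditioned variables are in $\mathbb Q$-probability. The obligors are exchangeable under $\mathbb Q$.

Given $x>\bar p\mu_U$, fix $p_1\in(\bar p,x/\mu_U)$. By \eqref{VC} and \eqref{ridge}, with probability tending to one every $\hat\rho_z$ has mean at most $p_1$. Proposition \ref{tilt}(1) also gives, for each $K$,
\begin{equation}\label{unif}
\sup_z\big|J(\hat\rho_z)\wedge K-J(\rho_z)\wedge K\big|\le C\Delta_n\to0 .
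\end{equation}

\subsection{Proof of Proposition \ref{first}}

Assume (F), take $K=\sup_nI_n+1$, and let $\eta$ be small. By \eqref{unif} and Proposition \ref{tilt}(3), the following hold with probability tending to one. The scenarios with $J(\rho_z)\le I_n+\eta$ contribute at least $e^{-n(I_n+2\eta)-o(n)}$ to $\PP_a(L_n\ge nx)$. Those with $J(\rho_z)>I_n+4\eta$ contribute at most $e^{-n(I_n+3\eta)}$. The total is at most $e^{-n(I_n-\eta)}$. This proves part (1), and shows that under $\mathbb Q$
\begin{equation}\label{nearopt}
J(\rho_Z)-I_n\to0,\qquad J(\hat\rho_Z)-I_n\to0 .
\end{equation}

For part (2), note that $I_n\le J(\delta_p)<\infty$. If $\mathcal B\subset\R^k$ is symmetric and $0<\eta\le1$, comparison of Gaussian densities gives
\begin{equation}\label{shift}
\PP(W\in w+\mathcal B)\ge e^{-|w|^2/2}\,\PP(W\in\mathcal B)\ge e^{-|w|^2/2}\,\eta^k\,\PP(\eta W\in\mathcal B).
\end{equation}
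Take $\mathcal B=\{y:\int\ip ay^2d\pi_n\le2\eta^2\int|a|^2d\pi_n\}$, so that $\PP(\eta W\in\mathcal B)\ge1/2$. For fixed $\eta$, the event $\{\cZ\le\kappa+\eta,\ W\in w_n+\mathcal B\}$ then has probability $e^{-o(n)}$. On this event $q(\cdot,Z)$ is within $C\eta$ of $q(\cdot,(\kappa,w_n))$ in $L^1(\pi_n)$. Proposition \ref{tilt}(1) gives (F).

By monotonicity, $I_n=\inf_wJ(\rho_{(\kappa,w)})$. Under \eqref{ND}, choose $s_n=o(\sqrt n)$ with $s_nr_n\to\infty$. If $|w|>s_n$, replace $w$ by $s_nw/|w|$. Outside a set of vanishing $\pi_n$-measure, the two inner products with $a$ have the same sign and exceed $s_nr_n$ in absolute value. So $q$ changes by $o(1)$ in $L^1(\pi_n)$, uniformly in $w$, and the required $w_n$ exist. \qed

\subsection{Proof of Theorem \ref{second} and Proposition \ref{explicit}}

Write $a_i=\sigma g_i/\sqrt k$, and parametrize $w=-(b/\sigma)\sqrt k\,R\,\omega$ with $R\ge0$ and $|\omega|=1$. In the scenario $z=(\kappa,w)$,
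\[
q(a_i,z)=\Phi(R\ip{g_i}\omega-t),\qquad\rho_z=\rho^R,\qquad\frac{|w|^2}2=\frac{b^2}{2\sigma^2}kR^2 .
\]
Let $\mathcal R=\{R:J_R\le J_0+1\}$, and let $\Psi_n$ be the supremum in \eqref{expansion}. Since $\psi_0$ is constant, $\Psi_n\ge-nJ_0$. Apply Proposition \ref{tilt} with $K=J_0+2$. For $R\in\mathcal R$ we get $\theta_R\le\theta_+$, so $\psi_R\in\mathcal M_B$ with $B=\Lambda_U(\theta_+)$. We use repeatedly that $k\log(n/k)+\sqrt n=o(\sqrt{nk})$.

\emph{Upper bound.} By monotonicity we may take $\cZ=\kappa$. Scenarios with $R\notin\mathcal R$ contribute at most $e^{-n(J_0+1/2)}$ with probability tending to one, by \eqref{unif}. Those with $|w|^2>C_1n$ are also negligible when $C_1$ is large. For the others, Chernoff's bound at $\theta_R$ and Proposition \ref{ground} give, uniformly in $w$,
\[
\PP_a(L_n\ge nx\mid W=w)\le e^{-nJ_R+\sqrt{nk}M_n(\psi_R)}\le e^{\Psi_n+|w|^2/2+o_P(\sqrt{nk})}.
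\]
Integrate against the Gaussian density. The ball $\{|w|^2\le C_1n\}$ has volume at most $(2\pi eC_1n/k)^{k/2}$, and the upper bound follows.

\emph{Lower bound.} Choose $R\in\mathcal R$ attaining $\Psi_n$ within $1$, and $\omega$ attaining $M_n(\psi_R)$. Let $z=(\kappa,w)$ be the corresponding scenario, and put $e(\theta)=\Lambda(\theta;\hat\rho_z)-\Lambda(\theta;\rho^R)$. Then $e(\theta_R)=\sqrt{k/n}\,M_n(\psi_R)$, and $|e'|\le C\Delta_n$ on $[0,\theta_+]$ by \eqref{ridge}. Strong convexity gives, for $\theta\in[0,\theta_+]$,
\[
\theta x-\Lambda(\theta;\hat\rho_z)\le J_R-e(\theta_R)-\frac c2(\theta-\theta_R)^2+C\Delta_n|\theta-\theta_R| .
\]
Hence
\[
nJ(\hat\rho_z)\le nJ_R-\sqrt{nk}\,\cE(\psi_R)+o_P(\sqrt{nk}).
\]

Consider the event $\{\cZ\le\kappa+1/n,\ |W-w|\le(k/n)\sqrt k\}$. The matrix with rows $g_i$ has operator norm $O_P(\sqrt n)$. So on this event $n^{-1}\sum_i|q(a_i,Z)-q(a_i,z)|=O_P(k/n)$, and $nJ(\hat\rho_Z)\le nJ(\hat\rho_z)+O_P(k)$. By \eqref{shift} with $\eta=k/n$, the event has probability at least $cn^{-C}(k/n)^ke^{-|w|^2/2}$. Proposition \ref{tilt}(3) completes the proof of Theorem \ref{second}.

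\emph{The range $\mu_U/2<x<x_-$.} Here $\Lambda_U'(\theta)=2x$ gives $0<\theta<\theta_c$. Put $J_\infty=\frac12\Lambda_U^*(2x)$. The function $D=\Lambda_U(\theta)-S_\theta$ is positive by Proposition \ref{twopoint}, and it has Gaussian tails. By the symmetry of $G$,
\[
J_R\ge\theta x-\Lambda(\theta;\rho^R)=J_\infty+\tfrac12\EE D(RG)\ge J_\infty+\frac c{1+R}.
\]
As $R\to\infty$, $\frac12\EE D(RG)=A/R+O(R^{-3})$ and $\Lambda'(\theta;\rho^R)=x+O(1/R)$. Strong convexity yields
\[
\theta_R=\theta+O(1/R),\qquad J_R=J_\infty+A/R+O(R^{-2}).
\]
In particular, large values of $R$ belong to $\mathcal R$. Since $\cE(\psi_R)$ is bounded on $\mathcal R$, comparison with $R=(n/k)^{1/3}$ shows that near-maximizers in \eqref{expansion} are of order $(n/k)^{1/3}$. For these, $nR^{-2}=o(\sqrt{nk})$, and $\cE(\psi_R)\to\Lambda_U(\theta)\cE_*$ by Proposition \ref{ground}. It remains to note that
\[
\min_{R>0}\Big\{\frac{nA}R+\frac{b^2}{2\sigma^2}kR^2\Big\}=\frac32\Big(\frac{Ab}\sigma\Big)^{2/3}n^{2/3}k^{1/3}.
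\]

\emph{The range $x_+<x<\bar u$.} We have $\tau_{\theta_c}(p)=1-p$, so $x_+=\Lambda'(\theta_c;\delta_p)$ and $\theta=\theta(\delta_p)>\theta_c$. Also $J_0=J(\delta_p)$ and
\[
J_R\ge J_0+\tfrac12\EE\big[S_\theta(0)-S_\theta(RG)\big].
\]
By Proposition \ref{twopoint}, the last term is nonnegative, and it is bounded away from zero on $[\eta,\infty)$ for each $\eta>0$. Since $\cE(\psi_R)\to0$ as $R\to0$, we get $\Psi_n=-nJ_0+o(\sqrt{nk})$. \qed

\subsection{Proof of Theorem \ref{gibbs}}

Let $x$ be admissible with constant $K$, and apply Proposition \ref{tilt} with $K+1$. The upper bound in part (3) of that proposition shows that $J(\hat\rho_Z)\le K+1$ with $\mathbb Q$-probability tending to one. On this event, if $\hat\rho_Z$ has mean at most $p_1$, put $\Theta=\theta(\hat\rho_Z)\in[\theta_-,\theta_+]$. Otherwise put $\Theta=\theta_-$. The same proposition gives
\begin{equation}\label{count}
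\frac{N_n}n-\frac x{\Lambda_U'(\Theta)}\to0 .
\end{equation}
Let $\cV=\{x/\Lambda_U'(\theta):\theta_-/2\le\theta\le\theta_++1\}$. Extend $\vartheta$ from the interval $\cV$ to $[0,\infty)$ continuously, by making it constant on each side. By \eqref{count}, for each fixed $m$, with probability tending to one $(N_n-j)/n\in\cV$ for all $0\le j\le m$. Also $\vartheta(N_n/n)-\Theta\to0$.

Take two independent samples from $\QQ$, and mark the second by a prime. Write $q_i=q(a_i,Z)$ and $h_i=h_\Theta(q_i)$, and define $q_i'$ and $h_i'$ likewise. The next lemma is the only step that uses the exchange argument.

\begin{lem}\label{swap}
There are uniformly bounded random variables $c_n$ such that $n^{-1}\sum_i(h_i-h_i'-c_n)^2\to0$.
\end{lem}

\begin{proof}
For a state $s=(z,j)$ put
\[
f(a,s)=h_{\vartheta(j/n)}(q(a,z))\in[0,B],\qquad B=\Lambda_U(\theta_++1).
\]
Let $N^-=\sum_{i\ge2}X_i$, and let $\GG$ be the probability measure on states proportional to
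\[
\PP_a(Z\in dz,\ N^-=j)\,w(j)\,\mathbf 1_{\{j/n\in\cV\}}.
\]
If this measure vanishes, take any fixed point mass instead. In both cases $\GG$ depends only on $a_2,\dots,a_n$. Let $\GG_a$ be the probability measure proportional to $e^{f(a,\cdot)}\GG$.

Under $\QQ(\,\cdot\mid N^-/n\in\cV)$, the law of $(Z,N^-)$ is proportional to
\[
\Big(1-q(a_1,z)+q(a_1,z)\frac{w(j+1)}{w(j)}\Big)\GG(ds).
\]
Proposition \ref{weights} therefore gives
\begin{equation}\label{cavity}
\EE\big\|\mathcal L_\QQ(Z,N^-)-\GG_{a_1}\big\|_{\rm TV}\to0 .
\end{equation}

Let $a_0$ be a further independent sample from $\pi_n$, and set $d=f(a_1,\cdot)-f(a_0,\cdot)$. The probability measures $\GG^r\propto e^{rd}\GG_{a_0}$, $0\le r\le1$, join $\GG_{a_0}$ to $\GG_{a_1}$. Their densities with respect to $\GG_{a_1}$ are at least $e^{-2B}$. Hence
\[
\GG_{a_1}[d]-\GG_{a_0}[d]=\int_0^1\Var_{\GG^r}(d)\,dr\ge e^{-2B}\Var_{\GG_{a_1}}(d).
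\]
Interchanging $a_0$ and $a_1$ preserves their joint law, leaves $\GG$ unchanged, and reverses the sign of $d$. So $\EE\GG_{a_0}[d]=-\EE\GG_{a_1}[d]$, and
\begin{equation}\label{key}
\EE\Var_{\GG_{a_1}}(d)\le2e^{2B}\,\EE\GG_{a_1}[d].
\end{equation}

By \eqref{cavity} and the continuity of $\vartheta$, we may replace $\GG_{a_1}$ on both sides by the law of $s=(Z,N_n)$ under $\QQ$, with error $o(1)$. This law does not involve $a_0$, and it is symmetric in $a_1,\dots,a_n$. Therefore
\[
\EE\QQ[d]=\EE\QQ\big[(\hat\pi_n-\pi_n)f(\cdot,s)\big]\le B\,\EE\Delta_n\le C\sqrt{k/n}\to0,
\]
by \eqref{VC} and \eqref{ridge}. Thus $\EE\Var_\QQ(d)\to0$.

For the two samples $s,s'$ put $e=f(\cdot,s)-f(\cdot,s')$ and $c_n=\int e\,d\pi_n$. Applying Jensen's inequality in $a_0$, and then exchangeability, we obtain
\[
2\,\EE\Var_\QQ(d)=\mathbb Q\big[(e(a_1)-e(a_0))^2\big]\ge\mathbb Q\big[(e(a_1)-c_n)^2\big]=\mathbb Q\Big[\frac1n\sum_i(e(a_i)-c_n)^2\Big].
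\]
Finally replace $\vartheta(N_n/n)$ by $\Theta$, and likewise in the second sample.
\end{proof}

To identify $c_n$, use $\partial_\theta h_\theta(q)=\lambda'(\theta)(1-e^{-h_\theta(q)})/(\lambda(\theta)-1)$. The equation defining $\Theta$ becomes
\[
\frac1n\sum_ie^{-h_i}=H(\Theta),\qquad H(\theta):=1-x\,\frac{\lambda(\theta)-1}{\lambda'(\theta)} .
\]
In particular $H(\Theta)\ge e^{-B}$ with probability tending to one. Lemma \ref{swap} gives
\begin{equation}\label{H}
H(\Theta)-e^{-c_n}H(\Theta')\to0 .
\end{equation}

\emph{Proof of part (1).} Suppose that $\EE\Var_\QQ(N_n/n)\to0$. By \eqref{count}, $\Theta-\Theta'\to0$. Then \eqref{H} gives $c_n\to0$. Since $\lambda(\Theta)-1\ge\lambda(\theta_-)-1>0$, Lemma \ref{swap} yields
\begin{equation}\label{profile}
\frac1n\sum_i|q_i-q_i'|\to0 .
\end{equation}
Taking $Z^*=Z'$ disposes of the second term of $D_{n,m}$.

For the first term, condition on $Z$ and on $j=\sum_{i>m}X_i$, with $j/n\in\cV$. The law of the block $(U_i,X_i)_{i\le m}$ under $\QQ$ is then $\bigotimes_{i\le m}P^0_{q_i}$ reweighted by
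\[
\PP(T_j\ge nx-y)/w(j),\qquad y=\sum_{i\le m}U_iX_i .
\]
By Proposition \ref{weights} and dominated convergence, this law is within $o(1)$ of $\bigotimes_{i\le m}P^{\vartheta(j/n)}_{q_i}$ in total variation, uniformly in the conditioning.

The map $(\theta,q)\mapsto P_q^\theta$ is uniformly continuous in total variation for bounded $\theta$. We have $\vartheta(j/n)-\Theta'\to0$. By \eqref{profile} and exchangeability, $q_i-q_i'\to0$ for each $i\le m$. Averaging over $Z$ and $j$ gives $\EE D_{n,m}(x)\to0$.

Conversely, $\EE D_{n,m}(x)\to0$ implies $\EE|\Cov_\QQ(X_1,X_2)|\to0$, and
\[
\EE\Var_\QQ(N_n/n)\le n^{-1}+\EE|\Cov_\QQ(X_1,X_2)| .
\]

\emph{Proof of part (2).} All levels in $[x_1,x_2]$ are admissible, with the same $K$ and $\theta_\pm$. We write $\cV_x$ and $\vartheta_x$ to display the level. For an arbitrary law of a count $N\in\{0,\dots,n\}$ independent of the $U_i$, let $N,N'$ be independent samples of the count given $T_N\ge nx$, and put
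\[
V_n(x)=\EE\big[\,|N-N'|/n\,;\ N/n\in\cV_x,\ N'/n\in\cV_x\big].
\]
We claim that $\int_{x_1}^{x_2}V_n(x)\,dx\to0$, uniformly over all laws with $\PP(T_N\ge nx_2)\ge e^{-Kn}$.

Take any sequence of such laws. The functions $y\mapsto-n^{-1}\log\PP(T_N\ge ny)$ are nondecreasing on $[x_1,x_2]$, with values in $[0,K]$. By Helly's theorem they converge pointwise along a subsequence to a monotone function $\phi$. Let $x$ be an interior point at which $\phi$ is differentiable.

Suppose that, along a further subsequence, $j_n/n\to\nu\in\cV_x$ and $\{N=j_n\}$ has conditional probability $e^{-o(n)}$ at level $x$. Then
\[\PP(N=j_n)=e^{-n(\phi(x)-\ell_x(\nu))+o(n)}.
\]
Keeping only this value of $N$ at a nearby level $y$ gives
\[
\phi(y)-\phi(x)\le\ell_y(\nu)-\ell_x(\nu).
\]
By \eqref{ell}, $\phi'(x)=\vartheta_x(\nu)$, and this determines $\nu$. If $V_n(x)$ did not tend to zero, there would be two such limits $\nu\ne\nu'$. Hence $V_n\to0$ almost everywhere along the subsequence, and the claim follows.

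Apply the claim to the law of $N_n$ under $\PP_a$. Since $\mathbb Q(N_n/n\notin\cV_x)\to0$ for each $x$, we obtain
\[
\int_{x_1}^{x_2}\EE\Var_\QQ(N_n/n)\,dx\to0 .
\]
So every subsequence has a further subsequence along which the integrand tends to zero almost everywhere. The proof of part (1) applies along subsequences, and bounded convergence proves part (2).

\emph{Proof of part (3).} With probability tending to one, $J(\hat\rho_Z)=\Theta x-n^{-1}\sum_ih_i$. By \eqref{nearopt}, $J(\hat\rho_Z)-J(\hat\rho_{Z'})\to0$. Lemma \ref{swap} therefore gives $c_n-(\Theta-\Theta')x\to0$, and \eqref{H} becomes
\[
e^{\Theta x}H(\Theta)-e^{\Theta'x}H(\Theta')\to0 .
\]
Direct differentiation gives
\[
\frac d{d\theta}\big(e^{\theta x}H(\theta)\big)=xe^{\theta x}\,\frac{\lambda(\theta)-1}{\lambda'(\theta)}\Big(\frac{\lambda''(\theta)}{\lambda'(\theta)}-x\Big).
\]
Since $\tau_\theta\le1$, both roots satisfy $\Lambda_U'\ge x$, and so does every $\theta$ between them. For such $\theta$,
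\[
\frac{\lambda''(\theta)}{\lambda'(\theta)}-x\ge\frac{\lambda''(\theta)}{\lambda'(\theta)}-\frac{\lambda'(\theta)}{\lambda(\theta)}=\frac{\Lambda_U''(\theta)}{\Lambda_U'(\theta)}\ge c .
\]
Thus $\Theta-\Theta'\to0$. By \eqref{count}, the criterion of part (1) holds. \qed

\subsection{Proof of Theorem \ref{freeze}}

Let $z=(\zeta,w)$ be a scenario, and let $z_\kappa=(\kappa,w)$. We have $q(a,z)\le q(a,z_\kappa)$, and for $\theta>0$ the derivative of $h_\theta$ is bounded below on $[0,1]$. By the symmetry of $\pi_n$,
\begin{equation}\label{lower}
J(\rho_z)\ge\theta x-\frac12\int S_\theta\big(\ip aw/b\big)\,d\pi_n+c\int\big|q(a,z)-q(a,z_\kappa)\big|\,d\pi_n .
\end{equation}

\emph{Part (1).} Take $\Lambda_U'(\theta)=2x$. By Proposition \ref{twopoint} and \eqref{lower}, $I_n\ge\frac12\Lambda_U^*(2x)$.

Choose $R_n\to\infty$ with $R_n^2k=o(n)$. For fixed $a$, the variable $\ip aW$ is $N(0,|a|^2)$. Hence
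\[
\EE\,\pi_n\big(|\ip a{R_nW}|\le\sqrt{R_n}\big)\to0 .
\]
Since $\PP(|W|^2\le2k)\ge1/2$, there are $w_n$ with $|w_n|^2=o(n)$ such that $|\ip a{w_n}|\to\infty$ in $\pi_n$-probability. By symmetry, $\rho_{(\kappa,w_n)}$ converges to $\frac12(\delta_0+\delta_1)$, and the value of $J$ at this law is $\frac12\Lambda_U^*(2x)$. Proposition \ref{first} now gives (F) and the stated rate.

By \eqref{nearopt}, the last integral in \eqref{lower} tends to zero at $z=Z^*$. So does
\[
\int\big(\Lambda_U(\theta)-S_\theta(\ip a{W^*}/b)\big)\,d\pi_n .
\]
The function $\Lambda_U(\theta)-S_\theta$ is continuous and positive. Hence $\pi_n(|\ip a{W^*}|\le M)\to0$ for every $M$, and
\[
\int\big|q(a,Z^*)-\mathbf 1_{\{\ip a{W^*}<0\}}\big|\,d\pi_n\to0,\qquad\pi_n(\ip a{W^*}<0)\to\tfrac12 .
\]
By \eqref{ridge}, both limits also hold with $\hat\pi_n$ in place of $\pi_n$. Exchangeability gives $q_1^*-\mathbf 1_{\mathcal D}(1)\to0$. Since $\tau_\theta$ fixes $0$ and $1$, Theorem \ref{gibbs}(3) yields $\EE\QQ(X_1\ne\mathbf 1_{\mathcal D}(1))\to0$. By exchangeability, this is the assertion.

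\emph{Part (2).} Take $\theta=\theta(\delta_p)>\theta_c$. Proposition \ref{twopoint} and \eqref{lower} give $I_n=J(\delta_p)$, attained at $(\kappa,0)$. So (F) holds with $w_n=0$. The function $S_\theta(0)-S_\theta$ is bounded away from zero outside each neighbourhood of the origin. Therefore \eqref{nearopt} and \eqref{lower} give $\int|q(a,Z^*)-p|\,d\pi_n\to0$. As before, $q_i^*\to p$ for each fixed $i$, and $\theta^*\to\theta$. Apply Theorem \ref{gibbs}(3). \qed

\subsection{Proof of Theorem \ref{sharp}}

The example is a version of Derrida's random energy model \cite{Derrida}. Take $v=0$, $b=1$, and $\epsilon_i$ uniform on $[-1/2,1/2]$. Let $a_i$ be uniform on the $k$ coordinate vectors. Let $Z$ be uniform on a list $z^1,\dots,z^M\in\{-1,1\}^k$, where $M=\lfloor e^{\gamma n}\rfloor$ and $\gamma$ is chosen below. An obligor defaults exactly when its factor equals $-1$. We first choose the entries of the list independently and uniformly, and fix the list at the end.

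\emph{The largest default counts.} Let $n_l$ be the number of obligors attached to factor $l$. Given the loadings, the default counts $N^1,\dots,N^M$ of the scenarios are i.i.d. Their common law $\Pi$ has cumulant generating function
\[
\Gamma_n(\beta)=\sum_l\log\frac{1+e^{\beta n_l}}2 .
\]
The empirical law of the $n_l$ converges in probability, with all moments, to the Poisson law of mean $1/\delta$. So $\Gamma_n/n$ and its derivatives converge to those of a strictly convex function $\Gamma$. We restrict attention to loadings, of probability tending to one, for which these approximations hold.

Let $\Lambda_U'(\theta_1)=x_1$. Fix $0<\beta<\beta'<\Lambda_U(\theta_1)$, and put $\gamma=\beta\Gamma'(\beta)-\Gamma(\beta)>0$. Define $\beta_n\to\beta$ and $j_0$ by
\[
\beta_n\Gamma_n'(\beta_n)-\Gamma_n(\beta_n)=\log(M/\sqrt n),\qquad j_0=\lfloor\Gamma_n'(\beta_n)\rfloor\in[n/2-1,n].
\]
Let $\tilde\Pi$ be the tilt of $\Pi$ by $\beta_n$. It is the law of a sum of independent terms, with variance of order $n$, that satisfies Lyapunov's condition. The factors with $n_l=1$ bound its characteristic function at $y$ by $e^{-cny^2}$ on $[-\pi,\pi]$. Fourier inversion gives $\tilde\Pi(j)\le C/\sqrt n$ for all $j$, and $\tilde\Pi(j_0)\ge c/\sqrt n$. Removing the tilt,
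\begin{equation}\label{rem}
M\Pi(j)\le Ce^{-\beta_n(j-j_0)}\quad\text{for all }j,\qquad M\Pi(j_0)\ge c .
\end{equation}

Thus, with probability at least $c$, exactly two of the counts equal $j_0$ and all the others are smaller. Condition on this event. By \eqref{rem}, the sum $\sum_re^{\beta'(N^r-j_0)}$ has bounded expectation, so it is at most a constant with probability at least $1/2$.

The two top scenarios have default patterns that differ on at least $cn$ obligors, with conditional probability $1-o(1)$. Indeed, for two independent tilted scenarios the opposite event has probability at most $e^{-cn}$, as one sees from the factors with $n_l=1$. Conditioning both counts to equal $j_0$ costs a factor $O(n)$.

\emph{Their conditional weights.} For $j\le j_0$ and $x\in[x_1,x_2]$, equation \eqref{ell} gives
\[
n\ell_x(j/n)-n\ell_x(j_0/n)\ge\Lambda_U(\theta_1)(j_0-j).
\]
Use Proposition \ref{weights} for $j\ge j_0/2$, and Chernoff's bound for smaller $j$. Uniformly in $x\in[x_1,x_2]$, this yields
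\[
w(j)\le Ce^{\beta'(j-j_0)}w(j_0),\qquad j\le j_0 .
\]
The $\QQ$-weight of scenario $r$ is proportional to $w(N^r)$. Hence, on an event of probability at least $c$ that does not depend on $x$, each of the two top scenarios has weight at least $c$.

Let $s_i\in\{-1,0,1\}$ be the difference of their default indicators for obligor $i$. The statistic $n^{-1}\sum_is_iX_i$ takes values at least $c$ apart in these two scenarios. Consequently
\[
\frac1{n^2}\sum_{i,i'}\big|\Cov_\QQ(X_i,X_{i'})\big|\ge\Var_\QQ\Big(\frac1n\sum_is_iX_i\Big)\ge c .
\]

By Fubini's theorem there is a list for which this holds with probability at least $c$ over the loadings, and in which $z^1$ has at least $k/3$ negative entries. Fix such a list. Exchangeability gives the bound on $\EE|\Cov_\QQ(X_1,X_2)|$. Finally, $N^1\ge n/4$ with probability tending to one. Since $\bar u=\infty$, this gives $\PP_a(L_n\ge nx_2)\ge e^{-Kn}$ for some $K$, so the levels are admissible. \qed

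\section{Concluding Remarks}\label{concl}

When the loadings are an i.i.d.\ sample and there are $o(n)$ factors, one does not need to find the dominating points in order to prove that conditioned obligors are asymptotically independent. At most admissible levels, and at all of them under (F), the sampling fluctuations of the portfolio select one scenario. For isotropic Gaussian loadings the gain from this selection is the spin glass term in \eqref{expansion}.

\emph{Extensions.} Theorem \ref{gibbs} concerns fixed blocks, and we do not know the largest block size for which it holds. Theorem \ref{second} determines the logarithm of the probability up to $o(\sqrt{nk})$; it does not give the probability up to a factor $1+o(1)$. Between $x_-$ and $x_+$ both theorems apply to the isotropic model, but we have not located the optimal $R$. Vector-valued losses are not treated. For Gaussian factors with $k$ proportional to $n$, the results of \cite{OpenAI,CM} are the natural starting point for a rate function. Theorem \ref{sharp} uses non-Gaussian factors, and leaves open when independence fails in the Gaussian case.

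\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{tilt}}

Put $\nu(\theta)=\int\tau_\theta\,d\rho$. The quantity $\tau_\theta(q)\Lambda_U(\theta)-h_\theta(q)$ is the relative entropy of Bernoulli$(\tau_\theta(q))$ with respect to Bernoulli$(q)$. Hence $\Lambda(\theta;\rho)\le\nu(\theta)\Lambda_U(\theta)$.

Let $y=\Lambda_U'(\theta_+)$. If $\Lambda'(\theta_+;\rho)<x$, then $\nu(\theta_+)<x/y$, and
\[
\theta_+x-\Lambda(\theta_+;\rho)\ge x\,\Lambda_U^*(y)/y .
\]
The right side tends to infinity with $\theta_+$. If $\bar u<\infty$, this is because $U$ has no atom at $\bar u$. If $\bar u=\infty$, it is because $\lambda$ is finite everywhere. Choose $\theta_+$ so that the right side exceeds $K$. Then either both expressions truncated in (1) exceed $K$, or $\Lambda'(\theta_+;\rho)\ge x$ and they agree by concavity. This proves (1), since $h_\theta(q)$ is Lipschitz in $q$, uniformly for $\theta\le\theta_+$.

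Let $\bar q$ be the mean of $\rho$. Since $q\le\tau_\theta(q)\le\lambda(\theta)q$,
\[
\Lambda'(\theta;\rho)\le\lambda'(\theta)\,\bar q,\qquad\Lambda''(\theta;\rho)\ge\Lambda_U''(\theta)\,\bar q .
\]
Choose $\theta_-\in(0,\theta_+)$ with $\lambda'(\theta_-)p_1<x$. Under the hypotheses of (2), $\Lambda'(\theta_-;\rho)<x\le\Lambda'(\theta_+;\rho)$, and so $\bar q\ge x/\lambda'(\theta_+)$. This proves (2).

The upper bound in (3) is Chernoff's. For the rest, tilt by $\theta=\theta(\rho)$. For any event $\mathcal A$,
\[
\PP(\mathcal A,\ L_n\ge nx)=e^{-nJ(\rho)}\,\tilde\EE\big[e^{-\theta(L_n-nx)};\ \mathcal A,\ L_n\ge nx\big].
\]
Under the tilt, $L_n$ is a sum of independent terms with bounded third moments. It has mean $nx$ and variance of order $n$. The Berry--Esseen theorem gives $\tilde\PP(0\le L_n-nx\le\sqrt n)\ge c$, and the lower bound follows. Also, $N_n$ is a sum of independent Bernoulli variables with total mean $nx/\Lambda_U'(\theta)$. Hoeffding's inequality gives the last bound. All the choices above are locally uniform in $x$. \qed

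\subsection{Proof of Proposition \ref{weights}}

The first relation is the Bahadur--Rao theorem for a nonlattice law, in the uniform form due to Petrov \cite{Petrov}. The next two follow from it and \eqref{ell}. For the bound, tilt by $\theta$. By the Berry--Esseen theorem, $T_j$ then lies in any given unit interval with probability at most $C/\sqrt n$. Hence
\[
\PP(T_j\ge nx-y)\le e^{-n\ell_x(j/n)}\sum_{l\ge0}e^{\theta(y-l)}\frac C{\sqrt n}\le Ce^{\theta y}w(j).\qed
\]

\subsection{Proof of Proposition \ref{twopoint}}

Let $g(y)=\log(\Phi(y)/\Phi(-y))$, an odd function. Owen's identity \cite{Owen} states that
\[
\Phi(y)\Phi(-y)=\frac1\pi\int_0^1\frac{e^{-y^2(1+s^2)/2}}{1+s^2}\,ds .
\]
It shows that $1/g'(y)=\Phi(y)\Phi(-y)/\Phi'(y)$ decreases on $[0,\infty)$. So $g$ is convex there. It follows that $g(t+y)+g(t-y)\ge2g(t)$ for $y\ge0$. For $y\le t$ this is convexity. For $y>t$, the left side is $g(y+t)-g(y-t)\ge g(2t)\ge2g(t)$.

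Put $o_\pm=e^{g(\pm y-t)}$ and $P=o_+o_-$. The last inequality says that $P\le1/\lambda(\theta_c)$, with equality at $y=0$. Writing $\lambda=\lambda(\theta)$, we compute
\[
e^{S_\theta(y)}-\lambda=\frac{(1+\lambda o_+)(1+\lambda o_-)}{(1+o_+)(1+o_-)}-\lambda=\frac{(\lambda-1)(\lambda P-1)}{1+o_++o_-+P}.
\]
If $0<\theta<\theta_c$, this is negative for all $y$. If $\theta>\theta_c$, it is positive at $y=0$. At any $y\ne0$ where it is positive, we have $o_++o_->2\sqrt P$, so it is strictly less than
\[
\frac{(\lambda-1)(\lambda P-1)}{(1+\sqrt P)^2}.
\]
This expression increases with $P$, so it is at most its value at $y=0$. \qed

\section{Appendix}

\subsection{Proof of Proposition \ref{ground}}

We use the following result of Chen and Sen \cite[Theorem 1]{CS}. Let $\xi(r)=\sum_{j=1}^Pc_j^2r^j$, and let $H_\xi$ be the centered Gaussian process on the unit sphere of $\R^k$ with covariance $\xi(\ip\omega{\omega'})$. Then, as $k\to\infty$,
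\begin{equation}\label{CS}
k^{-1/2}\,\EE\max H_\xi\to\cE[\xi],
\end{equation}
where $\cE[\xi]$ denotes the right side of \eqref{energy}.

In their notation, $\chi(r)=L-\int_0^r\alpha$; this form of the functional is that of \cite{JT}. They require $\chi(1)>0$, which does not change the infimum, since one can add a small constant to $\chi$. They write the linear term as an external field of strength $|c_1|$. This is equivalent, by rotation invariance and the concentration of the norm of a Gaussian vector.

\emph{Step 1: equicontinuity.} Let $g$ be a standard Gaussian vector in $\R^k$, and apply \eqref{VC} to its law. Let $\psi,\tilde\psi\in\mathcal M_B$ and unit vectors $\omega,\omega'$ satisfy
\[
\EE\big|\psi(\ip g\omega)-\tilde\psi(\ip g{\omega'})\big|\le\eta^2 .
\]
The superlevel sets of these two functions at height $s\in[0,B]$ are half-spaces, possibly empty or all of $\R^k$. Their symmetric difference has Gaussian measure greater than $\eta$ only for a set of $s$ of length at most $\eta$. So the two normalized sums in the definition of $M_n$ differ by at most
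\[
\sqrt{n/k}\,\big(B\Delta_n(\eta)+2\eta\Delta_n\big).
\]
By \eqref{VC}, the expectation of this bound has upper limit at most $C\sqrt{\eta\log(e/\eta)}$.

The variables $\ip g{\omega+\omega'}$ and $\ip g{\omega-\omega'}$ are independent. It follows that a given number lies between $\ip g\omega$ and $\ip g{\omega'}$ with probability at most $C|\omega-\omega'|$. Therefore
\begin{equation}\label{holder}
\EE\big|\psi(\ip g\omega)-\psi(\ip g{\omega'})\big|\le CB|\omega-\omega'| .
\end{equation}

The set $\mathcal M_B$ is compact in Gaussian $L^1$ by Helly's theorem. So convergence for each fixed $\psi$ implies uniform convergence, and continuity and boundedness of the limit. The Efron--Stein inequality gives $\Var M_n(\psi)\le B^2/k$. It thus suffices to find the limit of $\EE M_n(\psi)$.

Let $\mathcal T$ be an $s$-net of the sphere with $|\mathcal T|\le(3/s)^k$. By \eqref{holder} and the first estimate, restricting the supremum to $\mathcal T$ changes $\EE M_n(\psi)$ by an amount whose upper limit in $n$ vanishes as $s\to0$.

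\emph{Step 2: Gaussian comparison.} Put $f_i(\omega)=\psi(\ip{g_i}\omega)-\EE\psi(G)$. These are independent processes with covariance $\xi(\ip\omega{\omega'})$. For $\beta>0$, the maximum over $\mathcal T$ of the normalized sum differs by at most $\beta^{-1}\log(3/s)$ from
\[
\frac1{\beta k}\log\sum_{\omega\in\mathcal T}\exp\Big(\beta\sqrt{k/n}\sum_if_i(\omega)\Big).
\]
Replace the $f_i$, one at a time, by independent Gaussian processes with the same covariance.

In each replacement we must compare $\EE\log\mu[e^{rf}]$ at $r=\beta\sqrt{k/n}$ for the two choices of $f$. Here $\mu$ is a probability measure on $\mathcal T$ that is independent of $f$. The first two derivatives at $r=0$ have the same expectations for both choices. By Jensen's inequality, the third derivative is at most
\[
8\,\mu\big[|f|^3e^{rf}\big]\,\mu\big[e^{-rf}\big]
\]
in absolute value. Its expectation is bounded for $r\le1$, for both choices of $f$. The total error is therefore at most
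\[
\frac{Cn}{\beta k}\Big(\beta\sqrt{k/n}\Big)^3=C\beta^2\sqrt{k/n}\to0 .
\]
Letting $\beta\to\infty$, we see that the expected maximum over $\mathcal T$ equals $k^{-1/2}\EE\max_{\mathcal T}H_\xi+o(1)$.

\emph{Step 3: truncation.} The Hermite expansion of $\psi$ gives $\xi(r)=\sum_{j\ge1}c_j^2r^j$. Let $\xi_P$ be its truncation at degree $P$. Writing $H_\xi$ as the sum of $H_{\xi_P}$ and an independent process, we have
\[
k^{-1/2}\big|\EE\max_{\mathcal T}H_\xi-\EE\max_{\mathcal T}H_{\xi_P}\big|\le\sqrt{2(\xi(1)-\xi_P(1))\log(3/s)} .
\]
By \eqref{holder}, the increments of $H_{\xi_P}$ have variance at most $CB^2|\omega-\omega'|$, uniformly in $P$. Dudley's entropy bound then shows that $k^{-1/2}\EE\max H_{\xi_P}$ is bounded uniformly in $P$. It also shows that restricting this maximum to $\mathcal T$ changes it by at most $C\sqrt{s\log(e/s)}$. Apply \eqref{CS}, and let $n\to\infty$, then $P\to\infty$, and then $s\to0$. We obtain
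\[
\EE M_n(\psi)\to\lim_P\cE[\xi_P]<\infty .
\]

This increasing limit is at most $\cE[\xi]=\cE(\psi)$. For the reverse inequality we may assume that $\psi$ is not constant, so that $c_1=\EE[G\psi(G)]>0$. Near-minimizers $\chi_P$ for $\cE[\xi_P]$ then have bounded values $\chi_P(0)$. A subsequence converges pointwise to a nonnegative, concave, nonincreasing function $\chi$. By Fatou's lemma, its value in \eqref{energy} is at most $\lim_P\cE[\xi_P]$. In particular $\int1/\chi<\infty$, so $\chi$ is positive on $[0,1)$. Hence $\lim_P\cE[\xi_P]=\cE(\psi)$.

\emph{Step 4: the indicator.} For $\psi=B\mathbf 1_{(0,\infty)}$ we have $\xi(r)=B^2\arcsin(r)/(2\pi)$. By homogeneity it suffices to compute $\cE[\xi]$ for $\xi=\arcsin$. The candidate minimizer has the form found in \cite[Proposition 2]{CS}. Here $\xi''(r)=r(1-r^2)^{-3/2}$ is increasing, and at $r_0=1/\sqrt2$ we have $\xi''(r_0)=2$ and $\xi'(r_0)=2r_0$.

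Let $\chi$ be admissible in \eqref{energy}. Since $1/\chi\ge2\sqrt2-2\chi$ and $\chi\le\chi(0)$,
\[
\xi'(0)\chi(0)+\int_0^{r_0}\Big(\xi''\chi+\frac1\chi\Big)dr\ \ge\ 2\sqrt2\,r_0+\chi(0)\big(\xi'(r_0)-2r_0\big)=2 .
\]
On $[r_0,1)$ we have $\xi''\chi+1/\chi\ge2\sqrt{\xi''}$. Equality holds in both bounds for $\chi(r)=\xi''(r\vee r_0)^{-1/2}$. This function is nonincreasing. It is also concave, because on $(r_0,1)$
\[
\frac{\chi''(r)}{\chi(r)}=\frac{3(1-2r^2)}{4r^2(1-r^2)^2}<0 .
\]
The substitution $r=\cos y$ now gives
\[
\cE[\arcsin]=1+\int_0^{\pi/4}\sqrt{\cot y}\,dy=1+\frac{\pi}{2\sqrt2}+\frac{\log(1+\sqrt2)}{\sqrt2}=\sqrt{2\pi}\,\cE_* .\qed
\]

\end{document}
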